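# Extending the closed-form solution of the trace-ratio problem to arbitrary data and all reducing dimensions, with the optimal factor two

Claude

*Autonomous unpublished manuscript*

**Abstract**
The trace-ratio problem is a basic model of supervised dimensionality reduction. Shi and Wu showed that it can be solved without inner-outer iterations if the samples are linearly independent and the reducing dimension $s$ is smaller than the number of classes: the first $s$ columns of one explicit matrix are optimal. In this work, we remove both hypotheses. We continue their matrix by a classical step-by-step rule, which takes one generalized eigenvector per column. We prove that, for every data set and every $s$, the first $s$ columns attain at least one half of the optimal ratio of between-class to within-class scatter. Under the hypotheses of Shi and Wu this inequality forces exact optimality, so it contains their theorem. It needs no assumption on rank, eigenvalue gaps or conditioning. We also prove that no single matrix, however it is computed, can guarantee a larger fraction than one half. This holds already for linearly independent samples, at the first dimension that their theorem does not cover.

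**Keywords** Dimensionality reduction · Trace-ratio problem · Linear discriminant analysis · Closed-form solution · Nested subspaces · Approximation ratio

## 1 Introduction

High-dimensional data are usually mapped to a small number of features before they are classified. A suitable number of features is seldom known in advance. It is therefore convenient to have one ordered list of features that can be cut off at any length. Principal component analysis provides such a list. This paper asks to what extent linear discriminant analysis (LDA) with the trace-ratio criterion does the same.

Let $X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$ contain $n$ samples from $k\ge2$ nonempty classes, and let $H_T=X(I_n-\mathbf 1_n\mathbf 1_n^T/n)$ be the centered data. Let $\overline Y\in\mathbb R^{n\times(k-1)}$ be an orthonormal basis of the vectors that are constant on each class and orthogonal to $\mathbf 1_n$. The total, between-class and within-class scatter matrices are

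$$S_T=H_TH_T^T,\qquad S_B=H_T\overline Y\,\overline Y^TH_T^T,\qquad S_W=H_T(I_n-\overline Y\,\overline Y^T)H_T^T. \tag{1.1}$$

Put $\mathscr S=\mathscr R(S_T)$ and $m=\dim\mathscr S$. We call $V\in\mathbb R^{d\times s}$ *admissible* if its columns are orthonormal and lie in $\mathscr S$. In the form used by Shi and Wu (2024, Eq. (2.5)), the *trace-ratio problem* is

$$\rho_s^*=\max_{V\in\mathbb R^{d\times s}\ \text{admissible}}\rho(V),\qquad \rho(V)=\frac{\operatorname{tr}(V^TS_BV)}{\operatorname{tr}(V^TS_TV)},\qquad 1\le s\le m. \tag{1.2}$$

Since $S_T=S_B+S_W$, it is equivalent to

$$\tau_s^*=\min_{V\in\mathbb R^{d\times s}\ \text{admissible}}\tau(V),\qquad \tau(V)=\frac{\operatorname{tr}(V^TS_WV)}{\operatorname{tr}(V^TS_BV)}=\frac1{\rho(V)}-1\in[0,\infty]. \tag{1.3}$$

The reciprocal $1/\tau(V)$ is the usual Fisher trace ratio.

Most methods for (1.2) fix $s$ and alternate between solving an eigenproblem and updating the ratio (Guo et al. 2003; Wang et al. 2007; Zhang et al. 2010; Ngo et al. 2012). Convergence rates were studied by Beck and Sharon (2022), and a subspace method was given by Ferrandi et al. (2024). These inner-outer methods reach any accuracy, but they must be run again for each $s$, and the resulting subspaces are in general not nested. Szwagier and Pennec (2025) enforce nestedness by optimizing a modified criterion over flags. They point out that such a criterion cannot be related a priori to the original problem.

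Shi and Wu (2024, Theorems 2.1 and 3.2, Remark 3.1) found a case in which neither difficulty occurs. If $X$ has full column rank, so that $d\ge n$, and if $s\le k-1$, then the first $s$ columns of the Q-factor of $(X^T)^\dagger\overline Y$ attain $\rho=1$. Li and Wu (2026) carried this formula over to tensors, again under a full-rank hypothesis and with fewer features than classes. These results say nothing about $s\ge k$ or about the common case $n>d$. In the latter case the formula can be worse than the optimum by an arbitrarily large factor; see Example 1.

In this paper, we extend their matrix to an orthonormal basis $[\mathbf v_1,\dots,\mathbf v_m]$ of $\mathscr S$ such that, *for every data set*, the matrices $V_s=[\mathbf v_1,\dots,\mathbf v_s]$ satisfy

$$\tau_s^*\le\tau(V_s)\le2\tau_s^*-\tau_1^*,\qquad s=1,\dots,m. \tag{1.4}$$

The theorem of Shi and Wu belongs to the case $\tau_s^*=0$. We also show that no basis can guarantee $\tau(V_s)\le\kappa\tau_s^*$ for all $s$ with a constant $\kappa<2$.

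The rule by which we add columns is not new. It goes back to the generalized optimal discriminant vectors of Liu et al. (1992), and it is known not to be globally optimal (Guo et al. 2003). Our contribution is the guarantee (1.4) and the matching lower bound. We know of no earlier constant-factor guarantee for this rule, or for any other nested solution of (1.2). The idea of comparing every prefix of one ordering with the optimum of the same size comes from incremental optimization (Bernstein et al. 2017). The bounds there concern monotone set functions and do not apply to (1.2).

In Sect. 2, we construct the basis. In Sect. 3, we prove (1.4) and its optimality. Section 4 gives two examples, and Sect. 5 concludes the paper. Our only standing assumption is $S_B\ne0$; otherwise every admissible matrix solves (1.2). Table 1 collects the notation.

**Table 1** Notation

| Notation | Description |
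|---|---|
| $d,\ n,\ k,\ s$ | Data dimension, number of samples, number of classes, reducing dimension |
| $\mathbf 1_n,\ \mathbf e_i$ | All-ones vector, $i$-th coordinate vector |
| $\mathscr R(M),\ \mathscr N(M),\ M^\dagger$ | Range, null space, Moore–Penrose inverse |
| $\langle M,N\rangle$ | $\operatorname{tr}(MN)$, for symmetric $M$ and $N$ |
| $M\preceq N$ | $N-M$ is positive semidefinite |
| $\lambda_i(M)$ | The $i$-th largest eigenvalue of a symmetric $M$ |
| $f(M)$ | The result of applying $f$ to the eigenvalues of a symmetric $M$ |
| $t_+$ | $\max\{t,0\}$ |

## 2 Continuing the closed-form solution

In this section, we first determine how much of the closed form survives for arbitrary data. We then supply the remaining columns.

Let $\mathscr Z=\mathscr N(S_W)\cap\mathscr S$ and $\nu=\dim\mathscr Z$. An admissible $V$ has $\rho(V)\le1$, with equality if and only if its columns lie in $\mathscr Z$. The map $\mathbf v\mapsto H_T^T\mathbf v$ is a bijection from $\mathscr S$ onto $\mathscr R(H_T^T)$, with inverse $(H_T^T)^\dagger$. By (1.1), it takes $\mathscr Z$ onto $\mathscr R(H_T^T)\cap\mathscr R(\overline Y)$. Since $H_T^\dagger H_T$ is the orthogonal projector onto $\mathscr R(H_T^T)$, we obtain the following statement.

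**Proposition 2.1** *Let the columns of $Z$ be a basis of $\mathscr N\big((I_n-H_T^\dagger H_T)\overline Y\big)$. Then the columns of*

$$F=(H_T^T)^\dagger\,\overline YZ \tag{2.1}$$

*are a basis of $\mathscr Z$. Moreover, $\rho_s^*=1$ if and only if $s\le\nu$. In that case the solutions of (1.2) are the orthonormal bases of the $s$-dimensional subspaces of $\mathscr Z$.*

**Remark 2.1** If $X$ has full column rank, then $\mathscr R(H_T^T)=\mathbf 1_n^\perp$, so $\nu=k-1$ and we may take $Z=I$. Since $H_T^T(X^T)^\dagger\overline Y=\overline Y$, the matrix $F$ is then the orthogonal projection of Shi and Wu's matrix $(X^T)^\dagger\overline Y$ onto the feasible space $\mathscr S$. Proposition 2.1 is essentially known from the theory of null space LDA; see Ye and Xiong (2006) and Qu and Pei (2026). It gives nothing for $s>\nu$, and $\nu=0$ whenever $S_W$ is nonsingular.

To go past dimension $\nu$, we choose each new column so that the ratio of *all the columns chosen so far* is as large as possible. This differs from the rule of Foley and Sammon (1975), which maximizes the ratio of the new column alone.

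We describe the rule for a general pair of symmetric $m\times m$ matrices, with $A\ne0$ positive semidefinite and $B$ positive definite. For LDA, they are the restrictions of $S_B$ and $S_T$ to $\mathscr S$. Set $a_0=b_0=0$, and for $j=1,\dots,m$ let

$$\mathbf v_j\in\operatorname*{arg\,max}_{\|\mathbf v\|_2=1,\ \mathbf v\perp\mathbf v_1,\dots,\mathbf v_{j-1}}\frac{a_{j-1}+\mathbf v^TA\mathbf v}{b_{j-1}+\mathbf v^TB\mathbf v},\qquad a_j=a_{j-1}+\mathbf v_j^TA\mathbf v_j,\quad b_j=b_{j-1}+\mathbf v_j^TB\mathbf v_j. \tag{2.2}$$

Ties may be broken arbitrarily. On unit vectors, the quotient in (2.2) is the Rayleigh quotient of the pencil $(A+a_{j-1}I,\ B+b_{j-1}I)$. In the LDA case, any orthonormal basis of $\mathscr Z$ obeys (2.2) for $j\le\nu$, because it attains the largest possible value 1. Hence the following algorithm is an instance of (2.2).

**Algorithm 1** One basis for the trace-ratio problem in all reducing dimensions

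**Input:** The data matrix $X$, the class labels, and the largest dimension $\bar s\le m$ of interest.
**Output:** The matrices $V_s=[\mathbf v_1,\dots,\mathbf v_s]$ for $s\le\bar s$.

1. Orthonormalize the columns of $F$ in (2.1) to get $\mathbf v_1,\dots,\mathbf v_\nu$. Set $a_\nu=b_\nu=\sum_{j\le\nu}\mathbf v_j^TS_B\mathbf v_j$.
2. For $j=\nu+1,\dots,\bar s$, let $U$ be an orthonormal basis of $\mathscr S\cap\{\mathbf v_1,\dots,\mathbf v_{j-1}\}^\perp$. Take a unit eigenvector $\mathbf z$ for the largest eigenvalue of
$$(U^TS_BU+a_{j-1}I)\,\mathbf z=\lambda\,(U^TS_TU+b_{j-1}I)\,\mathbf z.$$
Set $\mathbf v_j=U\mathbf z$, $a_j=a_{j-1}+\mathbf v_j^TS_B\mathbf v_j$ and $b_j=b_{j-1}+\mathbf v_j^TS_T\mathbf v_j$.

**Remark 2.2** Algorithm 1 has no regularization parameter and never revises a column. After Step 1, it needs $(\bar s-\nu)_+$ extreme eigenvectors in total, for all dimensions up to $\bar s$. In comparison, the Newton–Lanczos method of Ngo et al. (2012) computes $s$ eigenvectors in each outer iteration, for one value of $s$.

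We now record the optimality conditions of (2.2). Since $A\neq0$, we have $a_j\ge a_1>0$ for $j\ge1$. Define $Q_0=I$ and, for $j\ge1$,

$$\theta_j=\frac{b_j}{a_j},\qquad \delta_j=\theta_ja_{j-1}-b_{j-1},\qquad Q_j=I-\sum_{i\le j}\mathbf v_i\mathbf v_i^T,\qquad R_j=Q_{j-1}(B-\theta_jA)Q_{j-1}.$$

With the convention $\theta_0=\theta_1$, we have $\delta_j=(\theta_j-\theta_{j-1})a_{j-1}$ for every $j\geq 1$.

**Lemma 2.2** *The sequence $\theta_j$ is nondecreasing, and $\delta_j\ge0$. Moreover,*

$$R_j\succeq\delta_jQ_{j-1},\qquad R_j=\delta_j\mathbf v_j\mathbf v_j^T+Q_j(B-\theta_jA)Q_j, \tag{2.3}$$

*and, for $j<m$,*

$$R_j\succeq\delta_j\mathbf v_j\mathbf v_j^T+R_{j+1}. \tag{2.4}$$

*Proof* By (2.2), every unit vector $\mathbf v\in\mathscr R(Q_{j-1})$ satisfies
$$\theta_j(a_{j-1}+\mathbf v^TA\mathbf v)\le b_{j-1}+\mathbf v^TB\mathbf v,$$
with equality at $\mathbf v_j$. Thus $R_j-\delta_jQ_{j-1}$ is positive semidefinite and annihilates $\mathbf v_j$. This gives (2.3). Next,
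$$(\theta_{j+1}-\theta_j)a_{j+1}=b_{j+1}-\theta_ja_{j+1}=\mathbf v_{j+1}^T(B-\theta_jA)\mathbf v_{j+1}\ge\delta_j.$$
Starting from $\delta_1=0$, induction yields $\theta_{j+1}\ge\theta_j$ and $\delta_{j+1}\ge0$. Finally,
$$Q_j(B-\theta_jA)Q_j=R_{j+1}+(\theta_{j+1}-\theta_j)Q_jAQ_j\succeq R_{j+1},$$
which gives (2.4). □

## 3 A sharp guarantee for arbitrary data and all reducing dimensions

In this section, we first prove (1.4). We then show that some loss is unavoidable for almost all data with $d\ge n$, and that its worst-case size is exactly two.

### 3.1 The factor-two bound

We need two properties of the functions
$$f_\gamma(t)=\frac{\gamma^2t}{\gamma+t}\quad(\gamma>0,\ t\ge0),\qquad f_0\equiv0.$$
The second one rests on the variational formula for parallel sums (Anderson and Duffin 1969).

**Lemma 3.1** *(a) If $0\le\gamma\le\gamma'$ and $0\le t\le\gamma'$, then*
$$f_{\gamma'}(t)\le(\gamma'-\gamma)\,t+f_\gamma(\min\{t,\gamma\}).$$

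*(b) Let $C\succeq0$ and $\gamma\ge0$. Let $\mathbf v$ be a unit vector and $Q=I-\mathbf v\mathbf v^T$. Then*
$$f_\gamma(C)\preceq\gamma^2\mathbf v\mathbf v^T+f_\gamma(QCQ).$$

*Proof* (a) We may assume $t>0$. The function $\varphi(u)=f_u(\min\{t,u\})$ is continuous on $[0,\infty)$. For $u<t$ it equals $u^2/2$, so $\varphi'(u)\le t$. For $u>t$ we have $\varphi'(u)=t(u^2+2ut)/(u+t)^2\le t$. Hence $\varphi(\gamma')-\varphi(\gamma)\le(\gamma'-\gamma)t$, which is the claim.

(b) We may assume $\gamma>0$. For $M\succeq0$ and any vector $\mathbf h$,
$$\mathbf h^Tf_\gamma(M)\mathbf h=\min_{\mathbf y}\big\{\gamma^2\|\mathbf h-\mathbf y\|_2^2+\gamma\,\mathbf y^TM\mathbf y\big\},$$
the minimum being attained at $\mathbf y=\gamma(\gamma I+M)^{-1}\mathbf h$. Let $\mathbf y$ be the minimizer for $M=QCQ$, and use $Q\mathbf y$ as a trial vector for $M=C$. The claim follows from
$$\|\mathbf h-Q\mathbf y\|_2^2=(\mathbf v^T\mathbf h)^2+\|Q(\mathbf h-\mathbf y)\|_2^2\le(\mathbf v^T\mathbf h)^2+\|\mathbf h-\mathbf y\|_2^2.\qquad\square$$

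The next theorem places the optimal trace ratio between the computed one and a harmonic mean.

**Theorem 3.2** *Let $A\ne0$ be positive semidefinite and $B$ positive definite. Let $\mathbf v_1,\dots,\mathbf v_m$ satisfy (2.2), and put $\rho_j=a_j/b_j$. Then, for $s=1,\dots,m$,*

$$\rho_s\ \le\ \max_{V\in\mathbb R^{m\times s},\ V^TV=I}\frac{\operatorname{tr}(V^TAV)}{\operatorname{tr}(V^TBV)}\ \le\ \frac{2\rho_1\rho_s}{\rho_1+\rho_s}. \tag{3.1}$$

*Proof* The left inequality is clear. For the right one, let $P$ be any orthogonal projector of rank $s$, and put $\omega=\theta_s-\theta_1\ge0$. Since $\rho_j=1/\theta_j$, we have to prove that

$$\langle P,B-\theta_1A\rangle\ge\frac\omega2\langle P,A\rangle. \tag{3.2}$$

If $\omega=0$, this follows from $R_1\succeq0$. Assume $\omega>0$, and define
$$\gamma_j=\frac{\theta_s-\theta_j}{\omega}\quad(0\le j\le s),\qquad \Delta_j=\gamma_{j-1}-\gamma_j\quad(1\le j\le s).$$
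Then $1=\gamma_0=\gamma_1\ge\dots\ge\gamma_s=0$, and

$$\theta_j-\theta_{j-1}=\omega\Delta_j,\qquad\delta_j=\omega\Delta_ja_{j-1}. \tag{3.3}$$

We divide the argument into three steps.

(i) *First, we decompose the left-hand side of (3.2).*

Starting from $T_0=P$, we alternately cap the eigenvalues at $\gamma_j$ and project out $\mathbf v_j$. For $j=1,\dots,s$, let
$$D_j=(T_{j-1}-\gamma_jI)_+,\qquad C_j=T_{j-1}-D_j,\qquad T_j=(I-\mathbf v_j\mathbf v_j^T)\,C_j\,(I-\mathbf v_j\mathbf v_j^T).$$
Thus $C_j$ is obtained from $T_{j-1}$ by applying $t\mapsto\min\{t,\gamma_j\}$. By induction, the ranges of $T_{j-1}$, $C_j$ and $D_j$ lie in $\mathscr R(Q_{j-1})$, we have $T_j=Q_jC_jQ_j$, and

$$0\preceq C_j\preceq\gamma_jI,\qquad0\preceq T_j\preceq\gamma_jI,\qquad0\preceq D_j\preceq\Delta_jI. \tag{3.4}$$

In particular, $T_s=0$. Put
$$w_j=\operatorname{tr}D_j,\qquad p_j=\mathbf v_j^TC_j\mathbf v_j=\operatorname{tr}C_j-\operatorname{tr}T_j.$$
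By (3.3) and (2.3),
$$\begin{aligned}\langle T_{j-1},B-\theta_{j-1}A\rangle&=\omega\Delta_j\langle T_{j-1},A\rangle+\langle D_j+C_j,R_j\rangle\\&=\omega\Delta_j\langle T_{j-1},A\rangle+\langle D_j,R_j\rangle+\delta_jp_j+\langle T_j,B-\theta_jA\rangle.\end{aligned}$$
Summing over $j$ gives

$$\langle P,B-\theta_1A\rangle=\underbrace{\omega\sum_{j=1}^s\Delta_j\langle T_{j-1},A\rangle}_{\Sigma_1}+\underbrace{\sum_{j=1}^s\big(\langle D_j,R_j\rangle+\delta_jp_j\big)}_{\Sigma_2}. \tag{3.5}$$

(ii) *Second, we show that*

$$\Sigma_1\ge\frac\omega2\langle P,A\rangle-\sum_{j=1}^s\delta_j. \tag{3.6}$$

Apply Lemma 3.1(a) to the eigenvalues of $T_{j-1}$, which lie in $[0,\gamma_{j-1}]$, and then apply Lemma 3.1(b) to $C_j$. This yields
$$f_{\gamma_{j-1}}(T_{j-1})\preceq\Delta_jT_{j-1}+f_{\gamma_j}(C_j)\preceq\Delta_jT_{j-1}+\gamma_j^2\mathbf v_j\mathbf v_j^T+f_{\gamma_j}(T_j).$$
We sum over $j$ and use $f_1(P)=P/2$, $f_0\equiv0$ and $\gamma_j^2\le\gamma_j$, to get

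$$\frac12P\preceq\sum_{j=1}^s\Delta_jT_{j-1}+\sum_{j=1}^s\gamma_j\mathbf v_j\mathbf v_j^T. \tag{3.7}$$

Since $a_0=\gamma_s=0$, summation by parts and (3.3) give
$$\omega\sum_{j=1}^s\gamma_j\mathbf v_j^TA\mathbf v_j=\omega\sum_{j=1}^s\gamma_j(a_j-a_{j-1})=\omega\sum_{j=1}^s\Delta_ja_{j-1}=\sum_{j=1}^s\delta_j.$$
Taking the inner product of (3.7) with $\omega A\succeq0$ proves (3.6).

(iii) *Third, we show that*

$$\Sigma_2\ge\sum_{j=1}^s\delta_j. \tag{3.8}$$

The difficulty is that the $\delta_j$ need not be monotone. Let $\alpha_j=\max_{j\le i\le s}\delta_i$. For a fixed $j$, choose $l\in\{j,\dots,s\}$ with $\delta_l=\alpha_j$. Then $\alpha_i=\alpha_j$ for $j\le i\le l$. Repeated use of (2.4), followed by (2.3), gives
$$R_j\succeq\sum_{i=j}^{l-1}\delta_i\mathbf v_i\mathbf v_i^T+\alpha_jQ_{l-1}=\alpha_jQ_{j-1}-\sum_{i=j}^{l-1}(\alpha_i-\delta_i)\mathbf v_i\mathbf v_i^T\succeq\alpha_jQ_{j-1}-\sum_{i=j}^{s}(\alpha_i-\delta_i)\mathbf v_i\mathbf v_i^T.$$
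Take the inner product with $D_j$ and sum over $j$. By (3.4), $\sum_{j\le i}\mathbf v_i^TD_j\mathbf v_i\le\sum_{j\le i}\Delta_j=1-\gamma_i$. Hence

$$\Sigma_2\ge\sum_{j=1}^s\big[\alpha_jw_j+\delta_jp_j-(\alpha_j-\delta_j)(1-\gamma_j)\big]. \tag{3.9}$$

We estimate the right-hand side one level set at a time. For $0\le\xi<\alpha_1$, define
$$\mathcal I=\{1\le j\le s:\delta_j>\xi\},\qquad L=\max\mathcal I,\qquad\mathcal J=\{1,\dots,L\}\setminus\mathcal I.$$
We claim that

$$\sum_{j=1}^Lw_j+\sum_{j\in\mathcal I}p_j-\sum_{j\in\mathcal J}(1-\gamma_j)\ge|\mathcal I|. \tag{3.10}$$

To prove this, let $\Psi(M)=\sum_{i=1}^m(\lambda_i(M)-\gamma_L)_+$. Then $\Psi(T_0)=s(1-\gamma_L)$ and $\Psi(T_L)=0$. Let $1\le j\le L$. Since $\gamma_j\ge\gamma_L$, capping the eigenvalues at $\gamma_j$ gives
$$\Psi(T_{j-1})-\Psi(C_j)=w_j.$$
By Cauchy's interlacing theorem and $C_j\succeq0$,
$$\lambda_1(C_j)\ge\lambda_1(T_j)\ge\lambda_2(C_j)\ge\dots\ge\lambda_m(C_j)\ge\lambda_m(T_j)=0.$$
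This has two consequences. Since $t\mapsto(t-\gamma_L)_+$ is 1-Lipschitz and $\lambda_i(C_j)\ge\lambda_i(T_j)$,
$$\Psi(C_j)-\Psi(T_j)\le\operatorname{tr}C_j-\operatorname{tr}T_j=p_j.$$
Since the same function is nondecreasing and $\lambda_i(T_j)\ge\lambda_{i+1}(C_j)$,
$$\Psi(C_j)-\Psi(T_j)\le(\lambda_1(C_j)-\gamma_L)_+\le\gamma_j-\gamma_L.$$
We use the first bound for $j\in\mathcal I$ and the second for $j\in\mathcal J$. Summing over $j\le L$, we obtain
$$s(1-\gamma_L)\le\sum_{j=1}^Lw_j+\sum_{j\in\mathcal I}p_j+\sum_{j\in\mathcal J}(\gamma_j-\gamma_L).$$
Therefore the left-hand side of (3.10) is at least

$$(s-|\mathcal J|)(1-\gamma_L)=|\mathcal I|+\big[(s-L)(1-\gamma_L)-|\mathcal I|\gamma_L\big]. \tag{3.11}$$

If $j\in\mathcal I$ and $L<i\le s$, then $\delta_j>\xi\ge\delta_i$ and $0<a_{j-1}\le a_{i-1}$. By (3.3), this implies $\Delta_j\ge\Delta_i$. Summing over all such pairs gives
$$(s-L)(1-\gamma_L)\ge(s-L)\sum_{j\in\mathcal I}\Delta_j\ge|\mathcal I|\sum_{i=L+1}^s\Delta_i=|\mathcal I|\gamma_L,$$
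where all terms vanish if $L=s$. So the bracket in (3.11) is nonnegative, and (3.10) holds.

Finally, we have $j\le L$ if and only if $\xi<\alpha_j$. Likewise, $j\in\mathcal I$ means $\xi<\delta_j$, and $j\in\mathcal J$ means $\delta_j\le\xi<\alpha_j$. Integrating (3.10) over $\xi\in[0,\alpha_1)$ therefore shows that the right-hand side of (3.9) is at least $\sum_{j=1}^s\delta_j$. This proves (3.8).

Inserting (3.6) and (3.8) into (3.5) gives (3.2). □

We can now state the main result for discriminant analysis.

**Theorem 3.3** *Let $X\in\mathbb R^{d\times n}$ be any data matrix with $S_B\neq0$, and let $V_1,\dots,V_m$ be computed by Algorithm 1. Then, for all $s=1,\dots,m$,*
$$\tau_s^*\le\tau(V_s)\le2\tau_s^*-\tau_1^*.$$
*In particular:*

*(a) The Fisher trace ratio $1/\tau(V_s)$ is at least one half of its maximum, and $\rho(V_s)\ge\rho_s^*/(2-\rho_s^*)$.*

*(b) The matrix $V_s$ solves (1.2) exactly whenever $\tau_s^*=\tau_1^*$. This includes every $s\le\nu$, and hence every $s\le k-1$ if $X$ has full column rank.*

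*Proof* Apply Theorem 3.2 to the restrictions of $S_B$ and $S_T$ to $\mathscr S$. We have $1/\rho_j=1+\tau(V_j)$, and $\tau(V_1)=\tau_1^*$ by (2.2). Taking reciprocals in (3.1) gives
$$\tau(V_s)\ge\tau_s^*\ge\tfrac12\big(\tau_1^*+\tau(V_s)\big).$$
Part (a) follows from $\tau_1^*\ge0$ and (1.3). The first sentence of (b) is immediate, and the second follows from Proposition 2.1 and Remark 2.1. □

**Remark 3.1** Part (b) contains the theorem of Shi and Wu. Part (a) shows that it is stable: if some admissible $d\times s$ matrix has $\rho\ge1-\varepsilon$, then $\rho(V_s)\ge(1-\varepsilon)/(1+\varepsilon)$, however ill-conditioned $X$ is. In addition, (3.1) encloses each optimal value $\rho_s^*$ between two numbers that the algorithm has already computed.

**Remark 3.2** Theorem 3.2 does not use the special form (1.1). It therefore applies to the regularized problem with $S_W+\mu I$, $\mu>0$, and to every other trace-ratio model with a positive semidefinite numerator and a positive definite denominator.

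### 3.2 Optimality of the factor two

One may hope that a better continuation of $F$ remains exactly optimal for $s\ge k$. The following theorem rules this out for almost all data in the setting of Shi and Wu. In that setting $m=n-1$, and the case $s=n-1$ is trivial.

**Theorem 3.4** *Fix the class labels, and let $d\ge n$ and $k\le s\le n-2$. For all $X\in\mathbb R^{d\times n}$ outside a set of Lebesgue measure zero, no solution of (1.2) has a range containing $\mathscr Z$.*

*Proof* Let $\mathbf y$ be the first column of $\overline Y$. Put $\mathbf h=H_T\mathbf y\in\mathscr R(S_B)$ and
$$K=[\mathbf h,S_T\mathbf h,\dots,S_T^{n-2}\mathbf h].$$
Then $\det(K^TK)$ is a polynomial in the entries of $X$. To see that it is not identically zero, choose an orthonormal basis $E$ of $\mathbf 1_n^\perp$ such that $E^T\mathbf y$ has no zero entry. Let $X$ be $\operatorname{diag}(1,\dots,n-1)E^T$ padded with zero rows. The first $n-1$ rows of $K$ then form a row-scaled Vandermonde matrix with the distinct nodes $1^2,\dots,(n-1)^2$, which is nonsingular. Hence almost every $X$ has full column rank and satisfies $\operatorname{rank}K=n-1$.

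Take such an $X$, and let $V$ solve (1.2). As $s>\nu=k-1$, we have $0<\tau_s^*<\infty$. Put $M=S_W-\tau_s^*S_B$. Every admissible $U\in\mathbb R^{d\times s}$ satisfies $\operatorname{tr}(U^TMU)\ge0$, with equality for $U=V$. Rotating a column $\mathbf v$ of $V$ towards a unit vector $\mathbf u\in\mathscr S\cap\mathscr R(V)^\perp$ and differentiating gives $\mathbf u^TM\mathbf v=0$. So $\mathscr R(V)$ is invariant under $M$.

Suppose that $\mathscr Z\subseteq\mathscr R(V)$. Then $S_B\mathscr Z=M\mathscr Z\subseteq\mathscr R(V)$. On $\mathscr Z$, the matrix $S_B$ agrees with $S_T$ and is therefore injective. Since $\operatorname{rank}S_B\le k-1=\dim\mathscr Z$, we get $S_B\mathscr Z=\mathscr R(S_B)$. Thus $\mathscr R(V)$ contains $\mathbf h$ and is invariant under $S_B$, and hence under $S_T=M+(1+\tau_s^*)S_B$. It follows that $\mathscr R(K)\subseteq\mathscr R(V)$, which contradicts $s\le n-2$. □

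The next theorem shows that the unavoidable loss can be arbitrarily close to two.

**Theorem 3.5** *Fix the class labels, and let $d\ge n$ and $k\le s\le n-2$. Let $1\le\kappa<2$ and $t>0$. There is a matrix $X\in\mathbb R^{d\times n}$ of full column rank, with $\tau_s^*=t$, for which no admissible $[\mathbf u_1,\dots,\mathbf u_s]$ satisfies both*

$$\tau([\mathbf u_1,\dots,\mathbf u_{k-1}])\le\kappa\,\tau_{k-1}^*\qquad\text{and}\qquad\tau([\mathbf u_1,\dots,\mathbf u_s])\le\kappa\,\tau_s^*. \tag{3.12}$$

*Proof* Let $m=n-1$ and $q=s-k+1$. For parameters $x,\eta,\beta>0$, define
$$G_1=[\mathbf e_1+x\mathbf e_m,\ \eta\mathbf e_2,\dots,\eta\mathbf e_{k-1}]\in\mathbb R^{m\times(k-1)},$$
$$G_2=\sqrt\beta\,\big[q^{-1/2}\mathbf e_k,\dots,q^{-1/2}\mathbf e_{m-1},\ (x^2+1/q)^{1/2}\mathbf e_m\big]\in\mathbb R^{m\times(n-k)}.$$
The matrix $[G_1,G_2]$ is lower triangular and nonsingular. Complete $\overline Y$ to an orthonormal basis $[\overline Y,\widehat Y]$ of $\mathbf 1_n^\perp$. Let the first $m$ rows of $X$ be

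$$G_1\overline Y^T+G_2\widehat Y^T, \tag{3.13}$$

let row $n$ be $\mathbf 1_n^T$, and let all further rows be zero. Then $X$ has full column rank, and $\mathscr S$ is the space of the first $m$ coordinates. On this space, (1.1) gives $S_B=G_1G_1^T$ and $S_W=G_2G_2^T$. In particular, $\mathscr Z=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_{k-1}\}$ and $\tau_{k-1}^*=0$.

Suppose that $U=[\mathbf u_1,\dots,\mathbf u_s]$ satisfies the first inequality in (3.12). Then its first $k-1$ columns span $\mathscr Z$, and its other $q$ columns lie in $\operatorname{span}\{\mathbf e_k,\dots,\mathbf e_m\}$. With $r=\|U^T\mathbf e_m\|_2^2$, we find
$$\tau(U)=\frac{\beta(1+rx^2)}{1+rx^2+(k-2)\eta^2}\ge\frac\beta{1+(k-2)\eta^2}.$$
On the other hand, since $s\le m-1$, the matrix
$$V=\Big[\frac{x\mathbf e_1+\mathbf e_m}{\sqrt{1+x^2}},\ \mathbf e_2,\dots,\mathbf e_s\Big]$$
is admissible, and
$$\operatorname{tr}(V^TS_WV)=\beta+\beta\,\frac{x^2+1/q}{1+x^2}\le2\beta,\qquad\operatorname{tr}(V^TS_BV)\ge\frac{4x^2}{1+x^2}.$$
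Hence $0<\tau_s^*\le\beta(1+x^{-2})/2$, and
$$\frac{\tau(U)}{\tau_s^*}\ge\frac2{(1+x^{-2})(1+(k-2)\eta^2)}.$$
For large $x$ and small $\eta$ this exceeds $\kappa$, whatever $\beta$ is. Finally, $\tau_s^*$ is positive and proportional to $\beta$, so we can choose $\beta$ to make $\tau_s^*=t$. □

**Remark 3.3** Theorem 3.5 applies to every method that returns one ordered basis, regardless of its cost. Since $t$ is arbitrary, the bound $\rho_s^*/(2-\rho_s^*)$ of Theorem 3.3 is the best possible for a continuation of $F$ at each value $\rho_s^*\in(0,1)$.

**Remark 3.4** The lower bound does not depend on $S_W$ being singular. In the construction above, replace $S_W$ by the matrix $S_W+\varepsilon S_B$, which is positive definite on $\mathbb R^m$. This adds $\varepsilon$ to every $\tau(V)$, and the new pair is realized by (3.13) with more samples and a wider $G_2$. If (3.12) could be met along a sequence $\varepsilon\to0$, then a limit point of the corresponding orthonormal matrices would meet it for $\varepsilon=0$. So (3.12) cannot be met when $\varepsilon>0$ is small enough.

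## 4 Examples

In this section, we illustrate the results with two examples that can be solved exactly.

**Example 1** This example shows that the standard explicit solutions have no guarantee like Theorem 3.3. Take $d=3$, $n=5$, $k=3$ and $s=2$. Let $X$ be given by (3.13) with $G_1=[\mathbf e_1,\mathbf e_2]$ and $G_2=[\mathbf e_2,\sqrt\varepsilon\,\mathbf e_3]$, where $0<\varepsilon<1/2$. Then
$$S_B=\operatorname{diag}(1,1,0),\qquad S_W=\operatorname{diag}(0,1,\varepsilon),\qquad S_T=\operatorname{diag}(1,2,\varepsilon).$$
The two smallest eigenvalues of $S_W-\varepsilon S_B=\operatorname{diag}(-\varepsilon,1-\varepsilon,\varepsilon)$ add up to zero, so $\tau_2^*=\varepsilon$.

Here $(X^T)^\dagger\overline Y=S_T^{-1}G_1$ spans $\operatorname{span}\{\mathbf e_1,\mathbf e_2\}$. So do the two leading eigenvectors of the pencil $(S_B,S_T)$, which form the ratio-trace solution, and the first two Foley–Sammon vectors. Algorithm 1 takes $\mathbf v_1=\mathbf e_1$. Its next pencil is $(\operatorname{diag}(2,1),\operatorname{diag}(3,1+\varepsilon))$, so $\mathbf v_2=\mathbf e_3$. Table 2 compares the results.

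**Table 2** Example 1: exact values for $s=2$, after orthonormalization

| Method | Subspace | $\tau$ | $\tau/\tau_2^*$ |
|---|---|---|---|
| $(X^T)^\dagger\overline Y$, used without its rank hypothesis | $\operatorname{span}\{\mathbf e_1,\mathbf e_2\}$ | $1/2$ | $1/(2\varepsilon)$ |
| Ratio-trace solution | $\operatorname{span}\{\mathbf e_1,\mathbf e_2\}$ | $1/2$ | $1/(2\varepsilon)$ |
| Foley–Sammon vectors | $\operatorname{span}\{\mathbf e_1,\mathbf e_2\}$ | $1/2$ | $1/(2\varepsilon)$ |
| Algorithm 1 | $\operatorname{span}\{\mathbf e_1,\mathbf e_3\}$ | $\varepsilon$ | $1$ |

**Example 2** This is the smallest instance of Theorem 3.5. Take $d=n=4$, $k=s=2$ and $\beta=1$. On $\mathscr S$ we have $S_B=\mathbf h\mathbf h^T$ with $\mathbf h=(1,0,x)^T$, and $S_W=\operatorname{diag}(0,1,1+x^2)$. The closed form gives $\mathbf v_1=\mathbf e_1$, and every admissible second column gives $\tau(V_2)=1$.

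For $t=(2+x^2)/(2+2x^2)$, the eigenvalues of $S_W-tS_B$ are $-1$, $1$ and $1+x^2/2$. The two smallest add up to zero, so $\tau_2^*=t$ and
$$\frac{\tau(V_2)}{\tau_2^*}=2-\frac2{2+x^2}.$$
This equals $4/3$, $17/9$ and $101/51$ for $x=1$, $4$ and $10$, and it tends to 2 as $x\to\infty$.

## 5 Concluding remarks

The closed form of Shi and Wu solves the trace-ratio problem by truncating one matrix, provided that the samples are linearly independent and $s\le k-1$. We have determined what one matrix can achieve without these hypotheses. For arbitrary data, Algorithm 1 attains at least half of the optimal Fisher trace ratio in every dimension at once, and it is exact wherever the closed form applies. No other ordered basis can guarantee a larger fraction.

Beyond dimension $\nu$ the guarantee is in general an approximation, and Theorems 3.4 and 3.5 show that this is the cost of using a single matrix. If the exact optimum is needed for one particular $s$, then $V_s$ and the enclosure (3.1) can be used to start an inner-outer method. Our analysis assumes exact eigenvectors, and we have not run experiments on real data. A sharp bound for inexact eigensolvers and a study of recognition rates are left for future work.
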